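# Global Optimality in Nonparametric Gradient-based DAG Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods are widely used to fit nonlinear directed acyclic graphical models, but their optimality guarantees are local or confined to linear models. We prove a global guarantee for nonparametric structural equation models on any number of nodes. The acyclicity penalty is replaced by a convex function of one weight per node, defined through optimal transport. From every initialization, a homotopy of gradient flows converges to the true model if and only if the noise scale never decreases along an edge. Under this condition, a constant-step gradient method finds a causal order after polynomially many gradient evaluations. For additive Gaussian noise with equal variances, this yields the global minimizer of the nonparametric least squares program. If each mechanism is bounded on one side, the model can be recovered with arbitrary unknown variances.

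## 1 Introduction

Since the work of Zheng et al. (2018), continuous optimization has become a standard way to learn a directed acyclic graph (DAG) from data. Much of its appeal is that it accommodates nonlinear mechanisms (Lachapelle et al., 2020; Zheng et al., 2020; Bello et al., 2022). For a random vector $X\in\mathbb R^d$, the basic program is

$$
\min_{m_1,\dots,m_d}\ \frac12\sum_{j=1}^d\mathbb E\,(X_j-m_j(X))^2\quad\text{subject to}\quad h(W(m))=0. \tag{1}
$$

Here $W(m)$ records the variables on which each regression function depends, and the non-convex function $h$ vanishes exactly on DAGs.

Little is known about when gradient methods solve (1). Deng et al. (2023) settled the case of two nodes, a linear mechanism and equal noise variances. They showed that the penalized objective develops a spurious local minimum, and that a carefully scheduled homotopy avoids it. Their analysis locates the stationary points of a quartic in two variables, and has no evident counterpart when the unknowns are $d$ multivariate functions. In that setting, their two questions become:

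(i) *Does nonlinear DAG learning have a continuous formulation with a benign landscape?*

(ii) *Can a gradient method reach the true model from an arbitrary starting point, in polynomially many steps?*

We answer both in the affirmative, under a condition on the noise that includes identically distributed additive noise. Give node $j$ a weight $\lambda_j>0$ and define

$$
F(\lambda)=\max\ \sum_{j=1}^d\lambda_j\,\mathbb E[X_jZ_j], \tag{2}
$$

where the maximum is over all couplings of $X$ with a standard Gaussian vector $Z$. Each coupling is a candidate assignment of noise variables to the observations. The function $F$ is convex and involves no acyclicity constraint. Nevertheless, descending it sorts the weights into a causal order, and along a natural homotopy the maximizing $Z$ converges to the true noise.

**Remark 1.** Our guarantees concern gradient methods applied to (2). They make no claim about penalty methods based on $h$. As in Deng et al. (2023), the analysis is at the population level, and the models can also be learned by combinatorial procedures (Section 1.2). We count gradient evaluations, each of which is one optimal transport problem. We do not bound the cost of that problem, and we report no experiments.

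### 1.1 Our Contributions

1. We show that a nonparametric model with equal noise scales is the unique solution of a linear program over couplings (Proposition 1).
2. We give a homotopy whose objective has exactly one stationary point at every stage. For every initialization and schedule, it converges to the true model if and only if the noise scales are non-decreasing along edges (Theorem 1). Linearity, additivity, Gaussianity, sparsity and faithfulness are not assumed.
3. We show that a constant-step gradient method finds a causal order in $\tilde O(d^4M/\Delta)$ steps, where $M^2$ bounds the second moments and $\Delta$ measures edge strength. It tolerates errors in the distribution, in the gradients and in the noise condition (Theorem 2).
4. For additive Gaussian noise with equal variances, we obtain the global minimizer of (1) (Corollary 1). For mechanisms bounded on one side, we give a scale-invariant version with no condition on the variances (Corollary 2).

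The analysis rests on three bounds for $\nabla F$. First, a node whose parents have much larger weights has a partial derivative at most slightly above its noise scale. Second, on a node and its descendants, the weighted average of the partial derivatives is at least that of the noise scales. Third, if the weights are out of order, one such average exceeds this bound by a fixed amount.

### 1.2 Related Work

**Guarantees for continuous methods.** Wei et al. (2020) study local optimality, and Ng et al. (2022) study convergence to acyclic graphs. Beyond the bivariate theorem of Deng et al. (2023), the closest result is that of Rey et al. (2026). For linear models with non-negative weights and equal variances, they characterize the global minimizer and the acyclic KKT points of an augmented Lagrangian, and they prove local convergence. Deng et al. (2026) give statistical guarantees for a constrained objective in generalized linear models. Encoding an order by node potentials appears in Yu et al. (2021), with a non-convex objective. We know of no earlier proof that a gradient method converges globally for nonparametric models from observational data.

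**Conditions on the noise.** Equal or suitably ordered noise variances identify linear models and lead to sequential algorithms (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018; Chen et al., 2019). Gao et al. (2020) extend the sequential approach to nonparametric models. Our condition is of this type, with a different measure of noise scale, and the induction in Proposition 1 follows the pattern of their identifiability argument.

**Transport and homotopy methods.** Carlier et al. (2010) prove that optimal transport maps converge to the triangular Knothe–Rosenblatt map when the coordinate weights separate in a *prescribed* order. Their theorem motivates our parametrization, in which the order has to be discovered. Tu et al. (2022) use transport for bivariate causal discovery. Akbari et al. (2023) identify monotone structural models with triangular maps and search over candidate orders. Optimizing feature weights in a transport cost, with entropic regularization, was used by Petrovich et al. (2020) to define robust distances. Our discrete analysis uses the standard potential for multiplicative weights (Arora et al., 2012), once for each set of descendants.

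## 2 Preliminaries

**The nonparametric model.** Let $\gamma=\mathcal N(0,I_d)$, and let $\mathsf G$ be a DAG on $\{1,\dots,d\}$ with at least one edge. The observed vector $X\sim P$ satisfies

$$
X_j=Q_j(X_{\mathrm{pa}(j)},N_j),\qquad N\sim\gamma,\qquad \mathbb EX_j^2\le M^2. \tag{3}
$$

Call an edge $k\to j$ *basic* if there is no longer directed path from $k$ to $j$. Each descendant of a node can be reached from it through basic edges, by taking a longest path. We assume the following.

- **(A1)** Each $Q_j$ is measurable and strictly increasing in its last argument.
- **(A2)** For some $L\ge1$, we have $|Q_j(x,z)-Q_j(x',z)|\le L(1+|z|)\|x-x'\|_1$.
- **(A3)** For each basic edge $k\to j$, the variable $X_j$ is not almost surely a function of $N_{-k}$.

Taking $N$ Gaussian is only a normalization. By using conditional quantile functions, every density that factorizes over $\mathsf G$ can be represented as in (3) and (A1). Assumption (A2) covers additive models $f_j(x)+q_j(z)$ and heteroscedastic models $f_j(x)+s_j(x)z$ with Lipschitz $f_j$ and $s_j$.

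Assumption (A3) excludes vacuous edges. If the $Q_j$ are continuous and each $Q_j(x,\cdot)$ maps onto $\mathbb R$, it holds whenever each $Q_j$ depends on all its listed parents. Indeed, along a basic edge, varying $N_k$ moves $X_k$ and no other parent of $j$.

Solving (3) recursively gives $X=T_*(N)$. We call $T_*$ the *structural map*. It is injective by (A1), so $N$ is a function of $X$.

**Noise scales.** The *noise scale* of node $j$ is $\sigma_j=\mathbb E[X_jN_j]\in(0,M]$. For additive noise it depends only on the noise distribution, and for additive Gaussian noise it is the standard deviation. The key condition is

$$
\sigma_k\le\sigma_j\quad\text{for every edge }k\to j. \tag{M}
$$

**The convex function $F$.** Let $\mathcal C$ be the set of couplings of $P$ and $\gamma$, and put $c_j(\rho)=\mathbb E_\rho[X_jZ_j]$. The set $\mathcal C$ is weakly compact. Each $c_j$ is continuous on it, because the marginals are fixed and have finite second moments. The law $\rho_*$ of $(X,N)$ belongs to $\mathcal C$ and satisfies $c(\rho_*)=\sigma$.

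We use the theorem of Brenier (1991) in the following form. If $Z\sim\gamma$ and $Y$ has a prescribed law with finite second moments, then a unique coupling maximizes $\mathbb E\langle Y,Z\rangle$. It is given by $Y=\nabla\phi(Z)$ for a convex $\phi:\mathbb R^d\to\mathbb R$.

Apply this to the entrywise product $Y=\lambda\circ X$. For $\lambda\in(0,\infty)^d$, problem (2) then has a unique maximizer $\rho_\lambda$, of the form $X=T_\lambda(Z)$. Since $F$ is the support function of the compact convex set $c(\mathcal C)$, it is continuously differentiable on $(0,\infty)^d$, with

$$
\nabla F(\lambda)=c(\lambda):=c(\rho_\lambda)\in[0,M]^d.
$$

The lower bound holds because $\partial_j\phi$ is non-decreasing in $z_j$. We say that $\lambda$ *sorts* $\mathsf G$ if $\lambda_k>\lambda_j$ for every edge $k\to j$.

**Edge strength.** For a basic edge $k\to j$, let

$$
\Delta_{kj}=\sup\ \mathbb E[X_kY_k+X_jY_j]-\sigma_k-\sigma_j, \tag{4}
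$$

where $(Y_k,Y_j)$ ranges over standard Gaussian pairs independent of $(N_i)_{i\ne k,j}$. Let $\Delta$ be the minimum of $\Delta_{kj}$ over basic edges.

**Lemma 1.** *We have $\Delta>0$. If the noise at node $j$ is additive, then*

$$
\Delta_{kj}\ge\frac{\tau_{kj}^2}{1000M},\qquad\text{where }\ \tau_{kj}=\mathbb E\,\big|X_j-\mathbb E[X_j\mid N_{-k}]\big|.
$$

Proofs omitted from the main text are in the appendices.

## 3 A Transport Homotopy and Its Convergence to the Global Optimum

The structural coupling can be singled out by $d$ linear inequalities.

**Proposition 1.** *Under (A1), $\rho_*$ is the only $\rho\in\mathcal C$ with $c_j(\rho)\ge\sigma_j$ for all $j$. In particular, if the noise scales are equal, then $\rho_*$ is the unique maximizer of $\min_jc_j(\rho)$ over $\mathcal C$.*

To reach $\rho_*$ without knowing $\sigma$, we work with the weights. For $\mu>0$, let

$$
g_\mu(\lambda)=F(\lambda)+\mu\sum_j\lambda_j(\log\lambda_j-1),
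$$

and consider the flow

$$
\dot\lambda=-\lambda\circ\nabla g_\mu(\lambda). \tag{5}
$$

This is ordinary gradient flow in the variables $\theta_j=2\sqrt{\lambda_j}$.

> **Algorithm 1: Homotopy algorithm.**
> **Input:** any $\lambda^{(0)}\in(0,\infty)^d$ and any positive sequence $\mu_n\to0$.
> **For** $n=1,2,\dots$: run (5) with $\mu=\mu_n$ from $\lambda^{(n-1)}$, and let $\lambda^{(n)}$ be its limit.
> **Output:** the weights $\lambda^{(n)}$ and the maps $T_{\lambda^{(n)}}$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For every $\mu>0$, the function $g_\mu$ has a unique stationary point $\lambda_\mu$. It is the global minimizer, and every solution of (5) converges to it.*

*(b) For every input to Algorithm 1,*

$$
\lim_{n\to\infty}\|T_{\lambda^{(n)}}-T_*\|_{L^2(\gamma)}=0\quad\text{if and only if (M) holds.}
$$

*(c) Under (M), $\lambda_\mu$ sorts $\mathsf G$ whenever $\mu\le M$ and $4d^2\mu\log(9dLM/\mu)<\Delta$.*

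*Part (a) and the sufficiency of (M) in (b) require only (A1).*

As an illustration, take the model $X_1=N_1$, $X_2=aX_1+N_2$ of Deng et al. (2023), with Gaussian noise. The formula for transport between Gaussians gives

$$
F(\lambda)=\sqrt{(\lambda_1+\lambda_2)^2+a^2\lambda_2^2},\qquad \Delta=\sqrt{4+a^2}-2.
$$

Here $\partial_2F>\partial_1F$ everywhere, so the weight of the effect always shrinks faster under the flow of $F$. For general models, the bounds of Section 4 take the place of this pointwise comparison.

Once the weights sort $\mathsf G$, what remains of (1) is ordinary regression.

**Corollary 1.** *Suppose that (A2) and (A3) hold and that $X_j=f_j(X_{\mathrm{pa}(j)})+\sigma N_j$ with a common $\sigma>0$. For $\mu$ as in Theorem 1(c), regress each variable on the variables of larger weight in $\lambda_\mu$. The result is the global minimizer of (1), which is unique up to null sets.*

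Conditions such as (M) depend on the units of measurement, a known weakness of least squares methods (Reisach et al., 2021). For many nonlinear models, including those whose mechanisms are sigmoid networks, this dependence can be removed.

**Corollary 2.** *Suppose that (A2) and (A3) hold and that $X_j=f_j(X_{\mathrm{pa}(j)})+\sigma_jN_j$ with arbitrary $\sigma_j>0$, where each $f_j$ is bounded above or below. Let $v_j$ be the largest variance of a Gaussian convolution factor of the marginal law of $X_j$. Then $(X_j/\sqrt{v_j})_j$ follows a model on $\mathsf G$ satisfying (A1)–(A3) and (M). Hence Algorithm 1, applied to this vector, recovers its structural map and a causal order. The output is invariant under positive rescaling of the variables.*

Reading a noise level from a marginal law is a known device in deconvolution (e.g., Schwarz and Van Bellegem, 2010). It can be statistically expensive, and we claim no rate for estimating $v_j$.

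## 4 A Detailed Analysis of the Gradient

We state the bounds for a perturbed distribution, so that they also apply to estimates of $P$. Let $\hat P$ be any law whose coordinates have second moments at most $M^2$ and which satisfies $\mathrm{TV}(\hat P,P)\le\epsilon$. Write $\hat c(\lambda)$ for the gradient of (2) under $\hat P$, and set

$$
\beta=9dLM\epsilon^{1/4}.
$$

For Theorem 1 we take $\hat P=P$ and $\beta=0$.

**Lemma 2.** *For all $\lambda$ and $j$,*

$$
\hat c_j(\lambda)\le\sigma_j+9LM\sum_{k\in\mathrm{pa}(j)}(\lambda_j/\lambda_k)^{1/4}+\beta.
$$

This bound holds whatever the weights of the other nodes are, and it needs no regularity of the transport map. The lower bounds come from replacing part of an optimal coupling while keeping the rest.

**Lemma 3.** *Let $S$ be a set of nodes, and let $Y_S$ be a standard Gaussian vector, defined jointly with $X$ and independent of $X_{S^c}$. Then*

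$$
\sum_{i\in S}\lambda_i\hat c_i(\lambda)\ge\sum_{i\in S}\lambda_i\big(\mathbb E[X_iY_i]-\beta\big).
$$

Let $S_k$ consist of $k$ and its descendants, and define the average excess

$$
e_k(\lambda)=\frac{\sum_{i\in S_k}\lambda_i(\hat c_i(\lambda)-\sigma_i)}{\sum_{i\in S_k}\lambda_i}.
$$

**Lemma 4.** *For all $\lambda$ and $k$, we have $e_k(\lambda)\ge-\beta$. If $\lambda$ does not sort $\mathsf G$, then $e_k(\lambda)\ge\Delta/d-\beta$ for some $k$.*

None of these lemmas uses (M). For $\hat P=P$, the first assertion of Lemma 4 uses only (A1).

## 5 Convergence Analysis: From Flows to Iterations

### 5.1 Continuous case: Gradient flow

**Proof of Theorem 1.** *(a)* The function $g_\mu$ is strictly convex, with gradient $c(\lambda)+\mu\log\lambda$. The continuous map $u\mapsto-c(e^u)/\mu$ sends $[-M/\mu,0]^d$ to itself, so it has a fixed point by Brouwer's theorem. Thus $g_\mu$ has a stationary point $\lambda_\mu$. It is the only one, it is the global minimizer, and

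$$
\lambda_{\mu,j}=\exp(-c_j(\lambda_\mu)/\mu). \tag{6}
$$

In the variables $u=\log\lambda$, the flow is $\dot u=-c(e^u)-\mu u$. The right side is continuous and has linear growth, so solutions exist for all time. Let $D(a\|b)=\sum_j[a_j\log(a_j/b_j)-a_j+b_j]\ge0$. Along any solution,

$$
\frac{d}{dt}D(\lambda_\mu\|\lambda)=-\langle\lambda-\lambda_\mu,\,c(\lambda)-c(\lambda_\mu)\rangle-\mu\big[D(\lambda_\mu\|\lambda)+D(\lambda\|\lambda_\mu)\big]\le-\mu D(\lambda_\mu\|\lambda),
$$

by convexity of $F$. Hence $\lambda(t)\to\lambda_\mu$, and $\lambda^{(n)}=\lambda_{\mu_n}$.

*(b)* Assume (M), and write $\lambda=\lambda_\mu$ and $c=c(\lambda_\mu)$. By (6),

$$
e^{-\sigma_i/\mu}=\lambda_ie^{(c_i-\sigma_i)/\mu}\ge\lambda_i+\lambda_i(c_i-\sigma_i)/\mu.
$$

Summing over $S_k$ and using Lemma 4 and (M) gives

$$
\lambda_k\le\sum_{i\in S_k}\lambda_i\le\sum_{i\in S_k}e^{-\sigma_i/\mu}\le d\,e^{-\sigma_k/\mu}.
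$$

Therefore $c_k\ge\sigma_k-\mu\log d$ for every $k$. By Proposition 1, every weak limit point of $\rho_{\lambda_\mu}$ as $\mu\to0$ equals $\rho_*$. By compactness, $\rho_{\lambda_\mu}\to\rho_*$. Now

$$
\|T_{\lambda_\mu}-T_*\|^2_{L^2(\gamma)}=2\,\mathbb E\|X\|^2-2\,\mathbb E_{\rho_{\lambda_\mu}}\langle X,T_*(Z)\rangle.
$$

The last expectation is weakly continuous on $\mathcal C$, as one sees by approximating $T_*$ in $L^2(\gamma)$ by bounded continuous maps. It equals $\mathbb E\|X\|^2$ at $\rho_*$, so the norm tends to zero.

Conversely, suppose that $T_{\lambda^{(n)}}\to T_*$. Then $c(\lambda^{(n)})\to\sigma$, and so $e_k(\lambda^{(n)})\to0$ for all $k$. By Lemmas 1 and 4, $\lambda^{(n)}$ sorts $\mathsf G$ for large $n$. By (6), $c_k(\lambda^{(n)})<c_j(\lambda^{(n)})$ on every edge $k\to j$. Taking limits gives (M).

*(c)* Put $x_j=c_j(\lambda_\mu)-\sigma_j$ and $\Gamma=4\log(9dLM/\mu)\ge1$. For an edge $k\to j$, (6) and (M) give

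$$
\lambda_{\mu,j}/\lambda_{\mu,k}\le e^{-(x_j-x_k)/\mu}.
$$

If $x_j\ge x_k+\mu\Gamma$ for every parent $k$, then Lemma 2 gives $x_j\le9dLMe^{-\Gamma/4}=\mu$. Otherwise $x_j<x_k+\mu\Gamma$ for some parent $k$. Induction along a topological order yields $x_j\le d\mu\Gamma<\Delta/d$ for every $j$. Hence every $e_k(\lambda_\mu)$ is below $\Delta/d$, and Lemma 4 shows that $\lambda_\mu$ sorts $\mathsf G$. ∎

### 5.2 Discrete case: Gradient descent

In discrete time, no schedule is needed. We apply Euler's method to (5) with $\mu=0$ and average the resulting rankings.

> **Algorithm 2: Multiplicative gradient descent.**
> **Input:** any $\lambda^0\in(0,\infty)^d$, a step size $0<\eta\le1/(2M)$, and a number of steps $K$.
> **For** $t=0,\dots,K-1$: let $c^t=\nabla F(\lambda^t)$ and $\lambda^{t+1}=\lambda^t-\eta\,\lambda^t\circ c^t$.
> Let $r_j^t$ be the position of $j$ when the nodes are listed by decreasing $\lambda^t$, with ties broken arbitrarily.
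> **Output:** the nodes in increasing order of $\sum_{t<K}r_j^t$.

We allow three kinds of error.

- The gradient may be computed from a law $\hat P$ as in Section 4.
- It may be inexact: we only require $c^t\in[0,M]^d$ and $\|c^t-\hat c(\lambda^t)\|_\infty\le\zeta$.
- Condition (M) may fail by $\kappa\ge0$, meaning that $\sigma_k\le\sigma_j+\kappa$ whenever $k$ is an ancestor of $j$.

Let $\xi=\beta+\zeta+\kappa$ and $B=\log(\max_j\lambda_j^0/\min_j\lambda_j^0)$.

**Theorem 2.** *Assume (A1)–(A3). The number of $t<K$ for which $\lambda^t$ fails to sort $\mathsf G$ is at most*

$$
\frac{d^2}{\eta\Delta}\big(B+5d\log(9dLK)\big)+\frac{4d^2\xi}{\Delta}K. \tag{7}
$$

*Moreover, Algorithm 2 outputs a topological order of $\mathsf G$ whenever*

$$
\xi\le\frac{\Delta}{8d^3}\qquad\text{and}\qquad K>\frac{2d^3}{\eta\Delta}\big(B+5d\log(9dLK)\big).
$$

With $\eta=1/(2M)$ and uniform initial weights, $\tilde O(d^4M/\Delta)$ steps suffice, and the Lipschitz constant enters this count only through a logarithm. For additive noise, Lemma 1 turns the count into $\tilde O(d^4M^2/\tau^2)$, where $\tau=\min\tau_{kj}$. In the setting of Corollary 1, regression along the output order solves (1) exactly.

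**Remark 2.** Theorem 2 applies to data through a density estimator. When $\zeta=\kappa=0$, any estimate that satisfies the moment bound and has total variation error at most $(\Delta/(72d^4LM))^4$ gives a correct order. The raw empirical measure is not covered, since it is far from $P$ in total variation.

## Appendix A Analysis of Gradient Descent

**Proof of Theorem 2.** Number the nodes in a topological order. The gradient is invariant under scaling of $\lambda$, so we may assume $e^{-B}\le\lambda_j^0\le1$. Let $s_j$ be the largest noise scale among $j$ and its ancestors. Then $s$ is non-decreasing along edges, $s_j\le M$, and $\sigma_j\le s_j\le\sigma_j+\kappa$. Define

$$
w_k(t)=\log\lambda_k^t-t\log(1-\eta s_k),\qquad V_k(t)=\log\sum_{i\in S_k}\lambda_i^t-t\log(1-\eta s_k).
$$

Clearly $w_k\le V_k$. For $a,b\in[0,M]$, the mean value theorem and $\eta M\le1/2$ give

$$
\log\frac{1-\eta a}{1-\eta b}=-\omega\eta(a-b)\quad\text{for some }\omega\in[1,2]. \tag{8}
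$$

**Each mistake lowers the potential.** Let $\bar c_k$ be the $\lambda^t$-weighted average of $c^t$ over $S_k$. Then

$$
V_k(t+1)-V_k(t)=\log\frac{1-\eta\bar c_k}{1-\eta s_k}.
$$

For $i\in S_k$, we have $\sigma_i\ge s_k-\kappa$. Lemma 4 therefore gives $\bar c_k\ge s_k-\xi$, and by (8) the increment is at most $2\eta\xi$. If $\lambda^t$ does not sort $\mathsf G$, then some $k$ has $\bar c_k\ge s_k-\xi+\Delta/d$, and its increment is at most $2\eta\xi-\eta\Delta/d$. If $m$ is the number of such steps, then

$$
\sum_kV_k(K)\le d\log d+2d\eta\xi K-m\eta\Delta/d. \tag{9}
$$

**No weight falls too far.** Put $\Gamma=4\log(9dLK)$. We claim that for all $j$ and all $t\le K$,

$$
w_j(t)\ge-B-j(\Gamma+1)-2\eta(M/K+\xi)\,t. \tag{10}
$$

This holds at $t=0$. Assume it at time $t$, and consider two cases.

Suppose first that $w_j(t)\le w_k(t)-\Gamma$ for every parent $k$ of $j$. Since $s_k\le s_j$, each parent satisfies $\lambda_j^t/\lambda_k^t\le e^{-\Gamma}$. Lemma 2 then gives $c_j^t\le s_j+M/K+\xi$. By (8), $w_j$ decreases by at most $2\eta(M/K+\xi)$, so (10) persists.

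Otherwise $w_j(t)>w_k(t)-\Gamma$ for some parent $k<j$. One step decreases $w_j$ by at most $\log2<1$, so $w_j(t+1)\ge w_k(t)-\Gamma-1$. The bound (10) for $k$ at time $t$ now gives (10) for $j$ at time $t+1$.

**Conclusion.** Combining (9), (10) and $w_k\le V_k$ yields

$$
\frac{m\eta\Delta}{d}\le d\big[B+d(\Gamma+1)+1+\log d+4\eta\xi K\big].
$$

Since $1+\log d\le d$ and $\Gamma+2\le5\log(9dLK)$, this proves (7). Under the last two conditions of the theorem, $m<K/d$. For every edge $k\to j$, we then have

$$
\sum_{t<K}(r_j^t-r_k^t)\ge(K-m)-(d-1)m>0,
$$

so the output places $k$ before $j$. ∎

## Appendix B Technical Proofs

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use the standard bound $\min(\Phi,1-\Phi)\le\sqrt{\pi/2}\,\varphi$. For any random vector $X\sim P$, we let $N=T_*^{-1}(X)$ be its noise.

### B.1 Proof of Proposition 1

Let $H_j(x,z)=\int_0^zQ_j(x,s)\,ds$. Monotonicity gives

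$$
|H_j(x,z)|\le|z|\big(|Q_j(x,0)|+|Q_j(x,z)|\big),\qquad Q_j(x,0)^2\le2\,\mathbb E\,Q_j(x,N_j)^2.
$$

Hence $H_j(X_{\mathrm{pa}(j)},N_j)$ is integrable. By (A1), every random variable $Y$ satisfies

$$
X_j(Y-N_j)\le H_j(X_{\mathrm{pa}(j)},Y)-H_j(X_{\mathrm{pa}(j)},N_j), \tag{11}
$$

with equality only where $Y=N_j$. If $Y$ is standard normal and independent of $X_{\mathrm{pa}(j)}$, the two terms on the right have the same law. For such $Y$,

$$
\mathbb E[X_jY]\le\sigma_j,\quad\text{with equality only if }Y=N_j\text{ almost surely.} \tag{12}
$$

Now let $(X,Z)\sim\rho$ with $c(\rho)\ge\sigma$, and number the nodes topologically. Suppose that $Z_i=N_i$ for all $i<j$. Then $X_{\mathrm{pa}(j)}$ is a function of $Z_1,\dots,Z_{j-1}$, so it is independent of $Z_j$. By (12), $Z_j=N_j$. Induction gives $Z=N$. ∎

### B.2 Proof of Lemma 1

Fix a basic edge $k\to j$ and condition on $U=(N_i)_{i\ne k,j}$. Write $z=(N_k,N_j)$ and

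$$
(X_k,X_j)=\Psi(z)=(\Psi_1(z_1),\Psi_2(z_1,z_2)).
$$

Let $\nabla\phi$ be the Brenier map from the standard Gaussian on $\mathbb R^2$ to the conditional law of $\Psi(z)$. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22), so the supremum in (4) can be taken separately for each $U$. Hence

$$
\Delta_{kj}=\mathbb E\langle z,\nabla\phi(z)-\Psi(z)\rangle,
$$

and the corresponding conditional expectation given $U$ is non-negative.

If $\Delta_{kj}=0$, uniqueness in Brenier's theorem gives $\Psi=\nabla\phi$ almost everywhere, for almost every $U$. Then $\partial_1\Psi_2=\partial_2\Psi_1=0$ as distributions, which contradicts (A3). Thus $\Delta>0$.

**The map $\Psi$ is close to a gradient.** Let $\phi^*$ be the convex conjugate of $\phi$, and put

$$
R(z)=\phi(z)+\phi^*(\Psi(z))-\langle z,\Psi(z)\rangle\ge0.
$$

Given $U$, the function $\phi$ is square integrable by the Gaussian Poincaré inequality. Also $\phi^*(\Psi)$ has the same conditional law as $\phi^*(\nabla\phi)=\langle z,\nabla\phi\rangle-\phi$. It follows that $\mathbb ER=\Delta_{kj}$.

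Let $\mathbf e_i$ be a coordinate vector and $0<\delta\le1$. Fenchel's inequality and convexity give, almost everywhere,

$$
\delta\Psi_i(z)-R(z)\le\phi(z+\delta\mathbf e_i)-\phi(z)\le\delta\,\partial_i\phi(z+\delta\mathbf e_i).
$$

Since $\partial_i\phi$ is non-decreasing in $z_i$, we obtain

$$
(\Psi_i-\partial_i\phi)_+\le\partial_i\phi(z+\delta\mathbf e_i)-\partial_i\phi(z)+R/\delta.
$$

The difference on the right has expectation

$$
\mathbb E\big[\partial_i\phi(z)\,(e^{\delta z_i-\delta^2/2}-1)\big]\le M\sqrt{e^{\delta^2}-1}\le\sqrt2M\delta.
$$

As $\Delta_{kj}\le2M$, we may take $\delta=\sqrt{\Delta_{kj}/(2M)}$. The variable $\Psi_i-\partial_i\phi$ has mean zero, so

$$
\mathbb E|\Psi_i-\partial_i\phi|\le2\big(\sqrt2M\delta+\Delta_{kj}/\delta\big)\le5\sqrt{M\Delta_{kj}}. \tag{13}
$$

**An additive triangular map is far from a gradient.** For a bounded function $b$ with Gaussian mean zero, set $\tilde b(s)=\varphi(s)^{-1}\int_s^\infty b\varphi$. Then $\|\tilde b\|_\infty\le\sqrt{\pi/2}\,\|b\|_\infty$. Integration by parts gives $\mathbb E[\psi b]=\mathbb E[\psi'\tilde b]$ for locally absolutely continuous $\psi$ with $\mathbb E|\psi'|<\infty$.

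For additive noise, we can write $\Psi_2=p(z_1)+q(z_2)$ with $p$ centered given $U$. Then $\mathbb E|p|=\tau_{kj}$. Let $b(z_1)$ be $\operatorname{sign}p(z_1)$ minus its conditional mean, and let $a(z_2)=\operatorname{sign}z_2$. Note that $\mathbb E\tilde a=\mathbb E|z_2|=\sqrt{2/\pi}$. Integrating $\phi\,b\,a$ by parts in either variable, conditionally on $U$, gives

$$
\mathbb E[\partial_2\phi\;b\,\tilde a]=\mathbb E[\partial_1\phi\;\tilde b\,a].
$$

With $\Psi$ in place of $\nabla\phi$, the left side becomes $\sqrt{2/\pi}\,\tau_{kj}$ and the right side becomes zero. Both $b\tilde a$ and $\tilde ba$ are bounded by $\sqrt{2\pi}$. By (13),

$$
\sqrt{2/\pi}\;\tau_{kj}\le10\sqrt{2\pi}\sqrt{M\Delta_{kj}}.
$$

The claim follows because $100\pi^2<1000$. ∎

### B.3 Proof of Lemma 2

Let $(\hat X,Z)$ be the optimal coupling for $\hat P$, so that $\lambda\circ\hat X=\nabla\phi(Z)$ with $\phi$ convex. Obtain $Z'$ from $Z$ by resampling coordinate $j$, and define $\hat X'$ by $\lambda\circ\hat X'=\nabla\phi(Z')$. Then $\hat X'\sim\hat P$ is independent of $Z_j$. We first show that

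$$
\mathbb E|\hat X_k-\hat X_k'|\le3M\sqrt{\lambda_j/\lambda_k}. \tag{14}
$$

For $0<r<1$, let $\phi_r(z)=\mathbb E\,\phi(rz+\sqrt{1-r^2}\,G)$ with $G\sim\gamma$. This Ornstein–Uhlenbeck smoothing is smooth and convex, its second derivatives are square integrable, and $\nabla\phi_r\to\nabla\phi$ in $L^2(\gamma)$ as $r\to1$. Gaussian integration by parts gives

$$
\mathbb E\,\partial_{ii}\phi_r=\mathbb E[Z_i\,\partial_i\phi_r]\longrightarrow\lambda_i\hat c_i(\lambda)\le\lambda_iM.
$$

For a smooth function $\psi$ of one variable,

$$
\mathbb E|\psi(Z_j)-\psi(Z_j')|\le\int|\psi'|\cdot2\Phi(1-\Phi)\le\sqrt{2\pi}\;\mathbb E|\psi'(Z_j)|.
$$

Apply this to $\partial_k\phi_r$ with $Z_{-j}$ fixed. Convexity gives $|\partial_{jk}\phi_r|^2\le\partial_{jj}\phi_r\,\partial_{kk}\phi_r$, so by the Cauchy–Schwarz inequality,

$$
\mathbb E|\partial_k\phi_r(Z)-\partial_k\phi_r(Z')|\le\sqrt{2\pi}\,\big(\mathbb E\,\partial_{jj}\phi_r\cdot\mathbb E\,\partial_{kk}\phi_r\big)^{1/2}.
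$$

Letting $r\to1$ and dividing by $\lambda_k$ proves (14).

Next, pass $\hat X$ and $\hat X'$ separately through the kernel of a maximal coupling from $\hat P$ to $P$, using fresh randomness. This gives $X,X'\sim P$, each of which differs from its hatted version with probability at most $\epsilon$. The vector $X'$ is still independent of $Z_j$. The difference $\delta_k=X_k-X_k'$ satisfies

$$
\|\delta_k\|_{L^1}\le M\big(3\sqrt{\lambda_j/\lambda_k}+4\sqrt\epsilon\big),\qquad\|\delta_k\|_{L^2}\le2M.
$$

By (A2), $|H_j(x,z)-H_j(x',z)|\le L\chi(z)\|x-x'\|_1$, where $\chi(z)=|z|+z^2/2$. Moreover $\|\chi(Z_j)\|_{L^4}\le3^{1/4}+105^{1/4}/2<3$. Apply (11) with $Y=Z_j$, and note that $(X'_{\mathrm{pa}(j)},Z_j)$ has the same law as $(X_{\mathrm{pa}(j)},N_j)$. This gives

$$
\mathbb E[X_jZ_j]-\sigma_j\le L\sum_{k\in\mathrm{pa}(j)}\mathbb E\big[\chi(Z_j)|\delta_k|\big].
$$

By Hölder's inequality, each expectation in the sum is at most

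$$
3\|\delta_k\|_{L^{4/3}}\le3\|\delta_k\|_{L^1}^{1/2}\|\delta_k\|_{L^2}^{1/2}\le9M\big((\lambda_j/\lambda_k)^{1/4}+\epsilon^{1/4}\big).
$$

Finally, $|\mathbb E[(\hat X_j-X_j)Z_j]|\le2M(3\epsilon)^{1/4}\le9LM\epsilon^{1/4}$. There are at most $d-1$ parents, so the terms involving $\epsilon$ sum to at most $\beta$. ∎

### B.4 Proof of Lemma 3

Let $A=S^c$. Couple $\hat X\sim\hat P$ with $(X,Y_S)$ so that $\Pr(\hat X\ne X)\le\epsilon$. The law of $(\hat X_A,Y_S)$ is within $\epsilon$ of $P_A\otimes\gamma_S$ in total variation, and hence within $2\epsilon$ of $\hat P_A\otimes\gamma_S$. It has the same first marginal as the latter law. Maximal coupling conditionally on $\hat X_A$ therefore yields a vector $\tilde Z_S$ with

$$
(\hat X_A,\tilde Z_S)\sim\hat P_A\otimes\gamma_S,\qquad\Pr(\tilde Z_S\ne Y_S)\le2\epsilon.
$$

For $i\in S$, the products $\hat X_i\tilde Z_i$ and $X_iY_i$ agree outside an event of probability at most $3\epsilon$. By Hölder's inequality, their expectations differ by at most $2M\,3^{1/4}(3\epsilon)^{1/4}\le\beta$.

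Let $\hat\rho_\lambda$ be the optimal coupling for $\hat P$. Using fresh randomness, draw $\tilde Z_A$ from the conditional law of $Z_A$ given $X_A=\hat X_A$ under $\hat\rho_\lambda$. The pair $(\hat X_A,\tilde Z_A)$ then has the same law as under $\hat\rho_\lambda$, and it is independent of $\tilde Z_S$. Hence $\tilde Z\sim\gamma$, and $(\hat X,\tilde Z)$ is a feasible coupling. Its terms in (2) indexed by $A$ equal those of $\hat\rho_\lambda$. Optimality of $\hat\rho_\lambda$ gives

$$
\sum_{i\in S}\lambda_i\hat c_i(\lambda)\ge\sum_{i\in S}\lambda_i\,\mathbb E[\hat X_i\tilde Z_i]\ge\sum_{i\in S}\lambda_i\big(\mathbb E[X_iY_i]-\beta\big).\qquad∎
$$

### B.5 Proof of Lemma 4

The variables outside $S_k$ are functions of the noises outside $S_k$. Lemma 3 with $Y_{S_k}=N_{S_k}$ therefore gives $e_k\ge-\beta$.

Suppose that $\lambda$ does not sort $\mathsf G$. Then along some basic edge the weight fails to decrease strictly. Among the tails of such edges, let $k$ be the last in a topological order. Among the heads of the basic edges leaving $k$, let $j$ have the largest weight, so that $\lambda_j\ge\lambda_k$. By the choice of $k$, the weight decreases along every basic edge leaving a strict descendant of $k$. Hence $\lambda_j=\max_{i\in S_k}\lambda_i$.

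Take any pair $(Y_k,Y_j)$ admissible in (4), and put $Y_i=N_i$ for the other $i\in S_k$. Then $Y_{S_k}$ is standard Gaussian and independent of $X_{S_k^c}$. Set

$$
a=\mathbb E[X_kY_k]-\sigma_k,\qquad b=\mathbb E[X_jY_j]-\sigma_j.
$$

Since $Y_k$ is independent of $X_{\mathrm{pa}(k)}$, inequality (12) gives $a\le0$. By Lemma 3,

$$
\sum_{i\in S_k}\lambda_i\big(\hat c_i(\lambda)-\sigma_i+\beta\big)\ge\lambda_ka+\lambda_jb\ge\lambda_j(a+b).
$$

Take the supremum over $(Y_k,Y_j)$ and divide by $\sum_{i\in S_k}\lambda_i\le d\lambda_j$. This gives $e_k+\beta\ge\Delta_{kj}/d\ge\Delta/d$. ∎

### B.6 Proof of Corollary 1

Condition (M) holds, so $\lambda_\mu$ sorts $\mathsf G$. The variables of larger weight than $j$ include its parents and none of its descendants. The regression function is therefore $f_j$, and the loss in (1) is $d\sigma^2/2$.

Let $m$ be any acyclic family with finite loss. The product $\prod_j\sigma^{-1}\varphi\big((x_j-m_j(x))/\sigma\big)$ is the density of a law $P_m$, and $P_f=P$. Consequently,

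$$
0\le\mathrm{KL}(P\,\|\,P_m)=\frac1{2\sigma^2}\Big(\sum_j\mathbb E(X_j-m_j(X))^2-d\sigma^2\Big),
$$

so $f$ is a global minimizer. If equality holds, then $P_m=P$. In that case $N'=(X-m(X))/\sigma$ has law $\gamma$, and acyclicity gives $\mathbb E[X_jN_j']=\sigma$ for all $j$. Proposition 1 yields $N'=N$, that is, $m=f$ almost surely. ∎

### B.7 Proof of Corollary 2

The law of $X_j$ is the convolution of the law of $f_j(X_{\mathrm{pa}(j)})$ with $\mathcal N(0,\sigma_j^2)$. Suppose that it had a Gaussian factor of variance $v>\sigma_j^2$. Dividing characteristic functions shows that $f_j(X_{\mathrm{pa}(j)})$ would have a Gaussian factor of variance $v-\sigma_j^2$. Its support would then be all of $\mathbb R$, contrary to the one-sided bound. Hence $v_j=\sigma_j^2$.

The vector $(X_j/\sigma_j)_j$ follows an additive Gaussian model on $\mathsf G$ with all noise scales equal to one. It satisfies (A1)–(A3) with new constants $L$ and $M$, so Theorem 1 applies. Multiplying $X_j$ by a positive constant multiplies $\sqrt{v_j}$ by the same constant, which leaves this vector unchanged. ∎
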